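# NEAREST NEIGHBOR CLASSIFICATION WITH ERGODIC TRAINING SEQUENCES

Claude

*Autonomous unpublished manuscript*

Holst and Irle showed that the $k$-nearest neighbor procedure keeps its i.i.d. asymptotic risk when the training patterns have Lebesgue densities and are conditionally independent given their classes. We remove both assumptions without introducing a mixing condition. For a stationary ergodic training sequence we require only that the law of a pattern, given the patterns of the remote past, is asymptotically absolutely continuous with respect to the marginal law. Nothing further is asked of the classes. The error probability given the training data then converges almost surely to an explicit limit. This is the i.i.d. limit for all labelings and all $k$ if and only if repeated patterns occur only at atoms. In that case it is also the error rate of sequential classification. A nonstationary version extends the theorem of Holst and Irle to arbitrary distributions.

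*Key words and phrases.* Nearest neighbor classification, asymptotic risk, ergodic training samples, coupling.

## 1. Introduction and model.

Let $X\in\mathbb R^d$ be a pattern and $Y\in M=\{1,\dots,m\}$ its class. We write $\nu$ for the distribution of $(X,Y)$ on $\mathcal Z=\mathbb R^d\times M$, $\mu$ for that of $X$, and $p_y(x)=P(Y=y\mid X=x)$. The distribution $\nu$ is arbitrary throughout, and $D$ denotes the set of atoms of $\mu$.

The class is to be predicted with the help of a training sequence
$$Z_n=(\zeta_1,\dots,\zeta_n),\qquad \zeta_i=(X_i,Y_i),$$
which is independent of $(X,Y)$ but whose terms depend on one another. We ask how this dependence affects the limiting error of the $k$-nearest neighbor ($k$-NN) procedure for fixed $k$.

### 1.1. *Nearest neighbor classification.*

Fix any norm on $\mathbb R^d$. The procedure $\delta_{k,n}(x,Z_n)$ ranks the training patterns by their distance from $x$ and takes a majority vote among the classes of the first $k$. Patterns at equal distance are ranked in uniformly random order. This is the *fair allocation* of Holst and Irle (2001), who show that other conventions can change the limit. A tied vote is settled by any fixed, possibly randomized, rule.

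By a *sample* we mean a finite counting measure $s$ on $\mathcal Z$. For a word $w\in M^k$, let $q(w\mid x,s)$ be the probability under fair allocation that the classes of the $k$ nearest neighbors of $x$ in $s$, read in order, form $w$. It is zero if $s$ has fewer than $k$ points. Put
$$s_n=\sum_{i=1}^n\delta_{\zeta_i},\qquad q_n(w\mid x)=q(w\mid x,s_n).$$
Let $\lambda(w,y)$ be the probability that the vote on $w$ does not produce $y$. For a kernel $q$ from $\mathbb R^d$ to $M^k$, set
$$\mathcal R(q)=\int\sum_{w\in M^k}\sum_{y\in M}q(w\mid x)\,\lambda(w,y)\,p_y(x)\,\mu(dx).$$

**DEFINITION 1.1.** The conditional risk and the risk of the $k$-NN procedure are
$$L_{k,n}=P(\delta_{k,n}(X,Z_n)\ne Y\mid Z_n)=\mathcal R(q_n),\qquad R(\delta_{k,n})=EL_{k,n}.$$

### 1.2. *The asymptotic risk in the independent and conditionally independent cases.*

For i.i.d. training data with law $\nu$, the risk converges to
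$$R_k=\mathcal R(q^0),\qquad\text{where } q^0(w\mid x)=\prod_{j=1}^k p_{w_j}(x).$$
This is due to Cover and Hart (1967) under continuity assumptions, and to Stone (1977) and Devroye (1981a, b) in general. Almost sure convergence of the conditional risk for i.i.d. data goes back to Wagner (1971) and Fritz (1975).

Holst and Irle (2001) introduced the general conditionally independent model (GCIM). There the class frequencies converge in probability to $P(Y=y)>0$, and, given all the classes, the patterns $X_i$ are independent with laws $P(X\in\cdot\mid Y=y)$ at $y=Y_i$. Their Theorems 2.1 and 3.2 give the following.

**THEOREM 1.1 (Holst and Irle).** *In a GCIM, suppose that $\mu$ has a Lebesgue density or that its support has no accumulation point. Then, for $\mu$-almost all $x$, the class counts among the $k$ nearest neighbors of $x$ are asymptotically multinomial with parameters $k,p_1(x),\dots,p_m(x)$, and $R(\delta_{k,n})\to R_k$.*

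### 1.3. *Dependent models.*

In a GCIM all dependence passes through the classes. This excludes, for example, autoregressive patterns and overlapping windows of a signal. We work with two models that allow direct dependence among the patterns. The first needs no stationarity.

**Conditional density model (CDM).**

(a) There is a random element $W$ such that, for every $i$, the conditional law of $\zeta_i$ given $W,\zeta_1,\dots,\zeta_{i-1}$ has a jointly measurable $\nu$-density $h_i(z)=h_i(z;W,\zeta_1,\dots,\zeta_{i-1})$.

(b) The function $\hat h(z)=\int_0^\infty\sup_iP(h_i(z)>t)\,dt$ is $\nu$-integrable.

(c) For $\nu$-almost all $z$, $\bar h_n(z)=n^{-1}\sum_{i\le n}h_i(z)\to1$ in probability.

We call the CDM *strong* if the convergence in (c) is almost sure.

Condition (b) holds if the $h_i$ are uniformly bounded, or if the law of $h_i(z)$ does not depend on $i$. Every GCIM is a CDM: take $W=(Y_j)_{j\ge1}$ and $h_i(x,y)=1_{\{Y_i=y\}}/P(Y=y)$.

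For the second model, write $X_{\le j}=(X_j,X_{j-1},\dots)$, and likewise for other sequences.

**Ergodic model with vanishing singular part (EVSM).**

(a) $(\zeta_i)_{i\in\mathbb Z}$ is stationary and ergodic with marginal law $\nu$.

(b) Let $\sigma(g)$ be the mass of the part of $P^{(X_{\le-g},X_0)}$ that is singular with respect to $P^{X_{\le-g}}\otimes\mu$. Then $\sigma(g)\to0$ as $g\to\infty$.

Condition (b) involves the patterns only, and it prescribes no rate. To check it, the following observation is useful. Suppose that $P^V\ll\kappa$ for a $\sigma$-finite measure $\kappa$. Then $V$ falls almost surely in $\{dP^V/d\kappa>0\}$, where the two measures are equivalent. Hence
$$\text{a part of }P^{(U,V)}\text{ dominated by }P^U\otimes\kappa\text{ is also dominated by }P^U\otimes P^V.\tag{1.1}$$
In particular, $\sigma(g)=0$ if $X_0$ has a Lebesgue density given $X_{\le-g}$. Thus (b) holds for each of the following stationary pattern sequences:

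- an arbitrary signal plus independent i.i.d. noise with a density;
- a Gaussian process with nonsingular prediction error covariance, long memory included;
- overlapping windows of length $d$ of a scalar series that has Lebesgue densities given its past;
- any countably valued process;
- any absolutely regular ($\beta$-mixing) process, since $\sigma(g)\le\beta(g)$.

Theorem 2.1 extends Theorem 1.1 to every CDM and every $\mu$. Our main result, Theorem 3.1, identifies the almost sure limit of $L_{k,n}$ in every EVSM, and Corollary 3.1 determines when it equals $R_k$. Theorem 3.2 removes the independence between the pattern to be classified and the training sequence. A final example shows that (b) cannot be replaced by the existence of densities for all finite-dimensional distributions.

To our knowledge, Theorem 1.1 has remained the most general distribution-free evaluation of the fixed-$k$ risk for dependent data with noisy classes. The closest later work is by Ryabko (2006). He keeps conditional independence, assumes that the class is a function of the pattern, and proves that the 1-NN risk tends to zero whenever the class frequencies stay away from zero. Kulkarni and Posner (1995) allow arbitrary patterns, but need continuity assumptions and classes that are independent given the patterns. Dasgupta and So (2024) prove online consistency for noiseless classes under domination conditions on the conditional laws. Under mixing conditions, Irle (1997) treats consistency as $k\to\infty$, and Gao, Hou and Lin (2026) treat nearest neighbor distances. The use of conditional densities in place of mixing appears in curve estimation in Györfi (1981) and Delecroix (1987).

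We borrow several tools. The coupling in Lemma 2.1 is built with the soft local times of Popov and Teixeira (2015), which de Bernardini, Gallesco and Popov (2016) used to compare Markov chains with i.i.d. samples. The transfer of i.i.d. results through insensitivity to reordering and to small changes of the sample is in the spirit of Holst and Irle (2001) and Ryabko (2006). Cone coverings are combined with bounded differences as in Devroye, Györfi, Krzyżak and Lugosi (1994).

The sample of an EVSM need not be close to an i.i.d. sample, as overlapping windows show. The additional step in Section 3 is to prove that, after a few points are discarded, its restriction to each small cell is close to a sample of i.i.d. clusters, whatever the classes are.

## 2. Models with conditional densities.

We first show that, apart from order, the training sequence of a CDM differs from an i.i.d. sequence in $o(n)$ points. Below, $|s-s'|$ denotes the total variation measure of $s-s'$.

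**LEMMA 2.1.** *In a CDM there is, on an enlarged probability space, an i.i.d. sequence $(\zeta_i')$ with law $\nu$ such that $s_n'=\sum_{i\le n}\delta_{\zeta_i'}$ has the following properties.*

(i) *$E|s_n-s_n'|(A)\le n\int_Ae_n\,d\nu$ for all Borel sets $A\subset\mathcal Z$, where $0\le e_n\le\hat h+2$ and $e_n\to0$ $\nu$-almost everywhere.*

(ii) *If the CDM is strong, then $|s_n-s_n'|(\mathcal Z)/n\to0$ almost surely.*

PROOF. The assertions concern only the joint law of the two sequences, so it suffices to couple a copy of $(\zeta_i)$ with $(\zeta_i')$.

Let $\Pi$ be a Poisson process on $\mathcal Z\times(0,\infty)$ with intensity $\nu(dz)\,du$, independent of $W$. Start with $G_0=0$. At step $i$, let $\xi_i$ be the least $t$ for which the graph of $G_{i-1}+th_i$ meets a point of $\Pi$ not selected before. Select this point, call it $(\zeta_i,\tau_i)$, and put $G_i=G_{i-1}+\xi_ih_i$.

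Given $W$ and the earlier steps, the unselected points form a Poisson process above the graph of $G_{i-1}$. On $\{h_i>0\}$, the map $(z,u)\mapsto(z,(u-G_{i-1}(z))/h_i(z))$ turns them into a unit rate Poisson process with independent marks of law $h_i\nu$. Therefore $(\xi_i,\zeta_i)$ has conditional law $\mathrm{Exp}(1)\otimes h_i\nu$, and the Poisson property persists above $G_i$; compare Popov and Teixeira (2015), Section 4. In particular, $(W,(\zeta_i))$ has the required law.

Fix $z$ with $\hat h(z)<\infty$. Integration of the tails gives
$$\sum_iP(h_i(z)>i)\le\hat h(z),\qquad\sum_ii^{-2}E\big[h_i(z)^21_{\{h_i(z)\le i\}}\big]\le4\hat h(z).$$
By the Borel–Cantelli lemma, martingale convergence and Kronecker's lemma, $n^{-1}\sum_{i\le n}(\xi_i-1)h_i(z)\to0$ almost surely. So, for almost all $z$, $G_n(z)/n\to1$ in probability, and almost surely in the strong case. By (b), the variables $\xi_ih_i(z)$, and hence their averages, are uniformly integrable. Thus
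$$e_n(z)=E|G_n(z)/n-1|+n^{-1/2}$$
tends to zero for almost all $z$, and it is at most $\hat h(z)+2$.

For constants $G,h\ge0$ and a standard exponential variable $\xi$,
$$h\,P(G+\xi h>n)=E(G+\xi h-n)^+-(G-n)^+ .$$
Since $\tau_i=G_i(\zeta_i)$, conditioning on the earlier steps and summing over $i$ yields
$$E\,\#\{i\le n:\zeta_i\in A,\ \tau_i>n\}=\int_AE(G_n-n)^+\,d\nu .$$
Also $Es_n(A)=\int_AEG_n\,d\nu$. The mean number of points of $\Pi$ in $A\times(0,n]$ that remain unselected after $n$ steps is therefore
$$n\nu(A)-\int_AE\min(G_n,n)\,d\nu=\int_AE(n-G_n)^+\,d\nu .$$
Let $\Pi_t$ be the sample formed by the first coordinates of the points of height at most $t$. We have shown that $E|s_n-\Pi_n|(A)\le\int_AE|G_n-n|\,d\nu$.

Now let $\zeta_1',\zeta_2',\dots$ be the first coordinates of the points of $\Pi$ in order of height. They are i.i.d. with law $\nu$ and independent of the heights, so
$$E|\Pi_n-s_n'|(A)=\nu(A)\,E|\Pi_n(\mathcal Z)-n|\le\sqrt n\,\nu(A).$$
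This proves (i).

In the strong case, Fubini's theorem shows that almost surely both $G_n/n$ and $\bar h_n$ tend to $1$ $\nu$-almost everywhere. By Scheffé's lemma, $\bar h_n\to1$ in $L^1(\nu)$ as well. Let $\varepsilon>0$. Given the earlier steps and $\xi_i$, the event $\{\tau_i>(1+\varepsilon)i\}$ has probability
$$\int h_i\,1_{\{G_i>(1+\varepsilon)i\}}\,d\nu .$$
The Cesàro means of these integrands tend to zero almost everywhere and are bounded by $\bar h_n$. Hence the Cesàro means of the integrals tend to zero. By the strong law for bounded martingale differences, only $o(n)$ indices $i\le n$ have $\tau_i>(1+\varepsilon)n$. It follows that
$$(s_n-\Pi_n)^+(\mathcal Z)\le\Pi_{(1+\varepsilon)n}(\mathcal Z)-\Pi_n(\mathcal Z)+o(n)=\varepsilon n+o(n).$$
Since $\varepsilon$ is arbitrary and $\Pi_n(\mathcal Z)=n+o(n)$, we obtain (ii). □

Write $B(x,r)$, $B^\circ(x,r)$ and $\partial B(x,r)$ for the closed ball, the open ball and the sphere. We shall use the differentiation theorem in the following form, valid for every norm and every $\mu$ [Federer (1969), Sections 2.8 and 2.9]: if $f\in L^1(\mu)$, then
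$$\lim_{r\downarrow0}\frac1{\mu(B(x,r))}\int_{B(x,r)}|f-f(x)|\,d\mu=0\quad\text{for $\mu$-almost all }x.\tag{2.1}$$
For $0<t<1$, let
$$r_t(x)=\sup\{r\ge0:\mu(B^\circ(x,r))\le t\},\qquad B_t(x)=B(x,r_t(x)).$$
Then $\mu(B^\circ(x,r_t(x)))\le t\le\mu(B_t(x))$. Fix a covering of the unit sphere by $\gamma$ closed sets of diameter less than $1$. Part (i) of the next lemma is a form of the cone bound of Stone (1977) and Devroye and Györfi (1985).

**LEMMA 2.2.** (i) *For all $z\in\mathbb R^d$, $\mu\{x\notin D:z\in B_t(x)\}\le\gamma t$.*

(ii) *For $\mu$-almost all $x\notin D$, as $t\to0$,*
$$0<r_t(x)\to0,\qquad\frac{\mu(B_t(x))}t\to1,\qquad\sup_{r\le r_t(x)}\frac{\mu(\partial B(x,r))}t\to0 .$$

PROOF. The covering of the sphere yields $\gamma$ cones with apex $z$ that cover $\mathbb R^d\setminus\{z\}$. If $x,x'$ lie in the same cone, then
$$\|x'-z\|\le\|x-z\|\quad\text{implies}\quad\|x-x'\|<\|x-z\|.\tag{2.2}$$
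Indeed, $\|ru-r'u'\|\le r-r'+r'\|u-u'\|<r$ for unit vectors with $\|u-u'\|<1$ and $0<r'\le r$.

Suppose that $x$ lies in a given cone and $z\in B_t(x)$. By (2.2), the part of the cone in $B(z,\|x-z\|)$ is contained in $B^\circ(x,r_t(x))$, so it has measure at most $t$. The set of all such $x$ is covered by an increasing sequence of these parts. This gives (i).

For (ii), we claim that every Borel set $A_0$ of positive measure has a Borel subset $A$ of positive measure such that
$$\mu(A\cap\partial B(x,r))=0\quad\text{for all }x\in A,\ r>0.\tag{2.3}$$
Otherwise we could choose successively sets $A_0\supset A_1\supset\dots\supset A_{\gamma+1}$ of positive measure, points $x_i\in A_{i-1}$ and radii $\rho_i>0$ with $A_i\subset\partial B(x_i,\rho_i)$. By shrinking $A_i$ at each step we can arrange $\operatorname{diam}A_i\le\rho_i$, which forces $\rho_{i+1}\le\rho_i$. Take $z\in A_{\gamma+1}$. Two points $x_i,x_j$ with $i<j$ lie in the same cone with apex $z$, and (2.2) gives $\|x_i-x_j\|<\rho_i$. This contradicts $x_j\in A_i$.

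By exhaustion, countably many sets satisfying (2.3) cover $\mu$-almost all of $\mathbb R^d$. Let $x\notin D$ lie in the support of $\mu$ and in one such set $A$, and let (2.1) hold at $x$ for $f=1_A$. Then $0<r_t(x)\to0$ and
$$\sup_{r\le r_t(x)}\mu(\partial B(x,r))\le\mu(B_t(x)\setminus A)=o\big(\mu(B_t(x))\big).$$
Together with $\mu(B^\circ(x,r_t(x)))\le t\le\mu(B_t(x))$, this proves (ii). □

For use in Section 3, we formulate the comparison with independent data so that several observations may share one pattern. For $v\in\mathbb N_0^m\setminus\{0\}$, the *cluster* $(x,v)$ is the sample $\sum_yv_y\delta_{(x,y)}$. Its size is $|v|=\sum_yv_y$. Let $a=(a_v)$ be a family of nonnegative measurable functions on $\mathbb R^d$ with $\theta=\sum_va_v\le1$. An *$a$-cluster* is a random sample that equals the cluster $(x,v)$ with probability $a_v(x)\mu(dx)$ and is empty with the remaining probability.

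**DEFINITION 2.1.** If $\theta(x)>0$, then $q^a(\cdot\mid x)$ is the law of the following word. Draw $k$ independent vectors, each equal to $v$ with probability $a_v(x)/\theta(x)$. For each vector $v$, write down $v_y$ copies of every letter $y$, in uniformly random order. Concatenate the $k$ strings and keep the first $k$ letters. For $T>0$, put
$$q^a_T(w\mid x)=P\big(\mathrm{Poisson}(T\theta(x))\ge k\big)\,q^a(w\mid x),$$
with $q_T^a(w\mid x)=0$ if $\theta(x)=0$.

If $a_v=p_y$ for $v$ the $y$th unit vector, and $a_v=0$ for $|v|>1$, then an $a$-cluster is a single observation from $\nu$, and $q^a=q^0$.

**LEMMA 2.3.** *Let $s_n'$ be the partial sums of an i.i.d. sequence of $a$-clusters, where only finitely many $a_v$ are nonzero. Let any training sequence be given on the same probability space. For an open set $O\subset\mathbb R^d$, put $\Delta_n(A)=|s_n-s_n'|((A\cap O)\times M)$. Fix $T>0$ and $w\in M^k$.*

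(i) *Suppose that $E\Delta_n(A)\le n\int_Ae_n\,d\mu$ for all Borel sets $A$, where $\sup_ne_n\in L^1(\mu)$ and $e_n\to e$ almost everywhere. Then, for $\mu$-almost all $x\in O\setminus D$,*
$$\liminf_nEq_n(w\mid x)\ge q_T^a(w\mid x)-Te(x).$$

(ii) *For each Borel set $A\subset O\setminus D$, almost surely,*
$$\int_Aq_n(w\mid x)\,\mu(dx)\ge\int_Aq_T^a(w\mid x)\,\mu(dx)-\frac{\gamma T}n\Delta_n(\mathbb R^d)-o(1).$$

PROOF. For $n>T$, write $B=B_{T/n}(x)$ and
$$Q_n(x,s)=q(w\mid x,s)\,1_{\{s(B\times M)\ge k\}}\,1_{\{B\subset O\}} .$$
This number lies in $[0,1]$ and depends on $s$ only through its restriction to $B\times M$. Hence
$$q_n(w\mid x)\ge Q_n(x,s_n)\ge Q_n(x,s_n')-\Delta_n(B).\tag{2.4}$$
We show that, for almost all $x\in O\setminus D$,
$$\liminf_nEQ_n(x,s_n')\ge q_T^a(w\mid x).\tag{2.5}$$

We may assume that $\theta(x)>0$, that Lemma 2.2(ii) holds at $x$, and that (2.1) holds at $x$ for each $a_v$. Then $B\subset O$ for large $n$. The number of clusters located in $B$ is binomial with mean $n\int_B\theta\,d\mu\to T\theta(x)$, so it is asymptotically Poisson.

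Given that this number is $j\ge k$, the $j$ clusters are independent. By (2.1), the law of each is within $o(1)$, in total variation, of the product of $\mu(\cdot\mid B)$ and $(a_v(x)/\theta(x))_v$. Under this product law, the $j$ locations have distinct distances from $x$ with probability tending to $1$, by Lemma 2.2(ii). Given such locations, the word has law $q^a(\cdot\mid x)$. Summation over $j$ and Fatou's lemma prove (2.5).

For (i), apply (2.1) to $\sup_{j\ge N}e_j$ for every $N$. This gives $\limsup_nE\Delta_n(B)\le T\sup_{j\ge N}e_j(x)$ for almost all $x\notin D$. Let $N\to\infty$ and use (2.4) and (2.5).

For (ii), Lemma 2.2(i) gives
$$\int_A\Delta_n(B_{T/n}(x))\,\mu(dx)\le\frac{\gamma T}n\Delta_n(\mathbb R^d).$$
It also shows that $F_n=\int_AQ_n(x,s_n')\,\mu(dx)$ changes by at most $2\gamma T/n$ when one of the $n$ clusters is replaced. The bounded differences inequality of McDiarmid (1989) then yields
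$$P(|F_n-EF_n|>\varepsilon)\le2\exp\big(-n\varepsilon^2/(2\gamma^2T^2)\big),$$
so $F_n-EF_n\to0$ almost surely. Now integrate (2.4) over $A$ and apply Fatou's lemma to (2.5). □

**THEOREM 2.1.** *In a CDM the following hold for every $k$.*

(i) *For $\mu$-almost all $x$ and all $w\in M^k$, $Eq_n(w\mid x)\to\prod_{j=1}^kp_{w_j}(x)$.*

(ii) *$L_{k,n}\to R_k$ in probability, and hence $R(\delta_{k,n})\to R_k$. If the CDM is strong, then $L_{k,n}\to R_k$ almost surely.*

PROOF. In this proof, random quantities converge in probability, and almost surely in the strong case.

First let $x\in D$. By Lemma 2.1, $s_n(\{(x,y)\})/n\to\mu(\{x\})p_y(x)$. Once $x$ has been observed $k$ times, fair allocation draws the word without replacement from the classes observed at $x$. Hence $q_n(w\mid x)\to q^0(w\mid x)$.

Outside $D$, apply Lemma 2.3 with $O=\mathbb R^d$ to the coupling of Lemma 2.1. The hypothesis of part (i) holds with the functions $\sum_yp_y(x)e_n(x,y)$, whose limit is $e=0$. Moreover, $\Delta_n(\mathbb R^d)/n\to0$. Letting $T\to\infty$, we find that
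$$\liminf_nEq_n(w\mid x)\ge q^0(w\mid x)\quad\text{for almost all }x\notin D,$$
and that the negative part of $\int_A(q_n-q^0)(w\mid x)\,\mu(dx)$ tends to zero for each Borel set $A\subset D^c$. Both $q_n$, for $n\ge k$, and $q^0$ sum to $1$ over $w$. These lower bounds, valid for all $w$, therefore imply convergence.

Together with the case of atoms, this proves (i) and shows that
$$\int_Aq_n(w\mid x)\,\mu(dx)\to\int_Aq^0(w\mid x)\,\mu(dx)$$
for every Borel set $A$. Uniform approximation of the $p_y$ by simple functions gives (ii). □

In particular, Theorem 1.1 is true without any assumption on $\mu$.

## 3. Ergodic models.

In an EVSM a pattern that is not an atom may nevertheless be repeated, as happens when a Metropolis chain rejects a proposal. Define
$$C_i=\{j\in\mathbb Z:X_j=X_i\}\ \text{ if }X_i\notin D,\qquad C_i=\{i\}\ \text{ if }X_i\in D.$$
Let $V_i$ be the vector with coordinates $V_{i,y}=\#\{j\in C_i:Y_j=y\}$. We call $i$ a *leader* if $i=\min C_i$. From now on,
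$$a_v(x)=\frac{P(V_0=v\mid X_0=x)}{|v|},\qquad\theta(x)=\sum_va_v(x)=E\Big(\frac1{|V_0|}\,\Big|\,X_0=x\Big).\tag{3.1}$$
The function $\theta$ plays the role of the extremal index in the compound Poisson limits of extreme value theory; see Hsing, Hüsler and Leadbetter (1988).

**LEMMA 3.1.** *In an EVSM all sets $C_i$ are almost surely finite. For $\mu$-almost all $x$, we have $\theta(x)>0$ and*
$$a_v(x)=P(0\text{ is a leader},\,V_0=v\mid X_0=x).$$

PROOF. The set of pairs $(u,x)$ such that $x\notin D$ and $x$ is a term of the sequence $u$ is null for $P^{X_{\le-g}}\otimes\mu$. Hence $P(\inf C_0\le-g)\le\sigma(g)$, and $C_0$ has a least element almost surely. Allow $v$ to have infinite coordinates for the moment. For every Borel set $A$, stationarity gives
$$\begin{aligned}P(X_0\in A,V_0=v)&=\sum_{j\ge0}P(X_0\in A,V_0=v,\min C_0=-j)\\&=\sum_{j\ge0}P(X_0\in A,V_0=v,\min C_0=0,\ j\in C_0)\\&=|v|\,P(X_0\in A,V_0=v,\min C_0=0),\end{aligned}$$
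with $\infty\cdot0=0$. The left side is finite, so it vanishes when $|v|=\infty$. All assertions follow. □

For given $g\ge1$, choose a set $N_g$ that is null for $P^{X_{\le-g}}\otimes\mu$ and carries the singular part of $P^{(X_{\le-g},X_0)}$. Call the index $i$ *regular* if $(X_{\le i-g},X_i)\notin N_g$. This event has probability $1-\sigma(g)$.

The next lemma explains why no assumption on the classes is needed: conditioning in addition on the past of a stationary finitely valued sequence preserves absolute continuity. The entropy estimate is related to the fact that directed information is bounded by mutual information [Massey (1990)].

**LEMMA 3.2.** *Let $(X_i,S_i)_{i\in\mathbb Z}$ be stationary, with $S_i$ taking finitely many values, and put $\Xi=(X_{\le-g},S_{\le0})$. Then*
$$P\big((\Xi,X_0)\in\cdot\,,\ 0\text{ is regular}\big)\ll P^{\Xi}\otimes\mu .$$

PROOF. Let $c$ be the number of values, and write $S^{(N)}=(S_{-N+1},\dots,S_0)$. The conditional entropies $\eta_N=H(S^{(N)}\mid X_{\le0})$ are finite and nondecreasing in $N$. For $N>g$, stationarity gives $H(S^{(N)}\mid X_{\le-g})\le\eta_{N-g}+g\log c$. Consequently
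$$\begin{aligned}I(X_0;S^{(N)}\mid X_{\le-g})&=H(S^{(N)}\mid X_{\le-g})-H(S^{(N)}\mid X_{\le-g},X_0)\\&\le\eta_{N-g}+g\log c-\eta_N\le g\log c .\end{aligned}$$

Let $P^*$ be the law under which $(X_{\le-g},X_0)$ has its true distribution and $S_{\le0}$ is drawn from its conditional distribution given $X_{\le-g}$ alone. The conditional information above is the relative entropy of $P^{(\Xi,X_0)}$ with respect to $P^*$ on the $\sigma$-field generated by $(X_{\le-g},S^{(N)},X_0)$. The densities on these $\sigma$-fields thus form a martingale bounded in $L\log L$. It is uniformly integrable, so $P^{(\Xi,X_0)}\ll P^*$.

On the complement of $N_g$, the law of $(X_{\le-g},X_0)$ has a density with respect to $P^{X_{\le-g}}\otimes\mu$. The restriction of $P^*$ to the event that $0$ is regular has this same density with respect to $P^\Xi\otimes\mu$. □

We can now prove the main result.

**THEOREM 3.1.** *In an EVSM, with $a$ given by* (3.1), *the following hold for every $k$ and $w\in M^k$.*

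(i) *For $\mu$-almost all $x$, $Eq_n(w\mid x)\to q^a(w\mid x)$.*

(ii) *For every $f\in L^1(\mu)$, $\int f\,q_n(w\mid\cdot)\,d\mu\to\int f\,q^a(w\mid\cdot)\,d\mu$ almost surely. In particular,*
$$L_{k,n}\to\mathcal R(q^a)\ \text{ almost surely},\qquad R(\delta_{k,n})\to\mathcal R(q^a).$$

(iii) *If*
$$P(X_j=X_0,\ X_0\notin D)=0\quad\text{for all }j\ge1,\tag{3.2}$$
*then $q^a=q^0$, and so $L_{k,n}\to R_k$ almost surely.*

PROOF. Under (3.2) all $C_i$ are singletons, so (iii) follows from (ii). For $x\in D$, the ergodic theorem and the argument for atoms in Theorem 2.1 give $q_n(w\mid x)\to q^0(w\mid x)=q^a(w\mid x)$ almost surely. It remains to treat $D^c$.

*Step 1: Discarding a small fraction of the indices.* Fix $\varepsilon>0$. Given $g\ge1$ and $r>0$, call $i$ *good* if $X_i\notin D$ and the leader $l=\min C_i$ satisfies
$$l\text{ is regular},\qquad C_i\subset[l,l+g),\qquad\|X_{l-j}-X_l\|>r\ \text{ for }1\le j<g.$$
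All members of a set $C_i$ are good, or none is.

For $i=0$, the first condition fails with probability at most $P(\min C_0<-J)+(J+1)\sigma(g)$, for any $J$. By this bound and Lemma 3.1, the first two conditions hold with probability tending to $1$ as $g\to\infty$. A leader with $X_l\notin D$ differs from all earlier patterns. So we can choose first $g$ and then $r$ such that
$$b(x)=P(0\text{ is not good}\mid X_0=x)\quad\text{satisfies}\quad\int_{D^c}b\,d\mu\le\varepsilon .$$
Put $\tilde a_v(x)=P(0\text{ is a good leader},V_0=v\mid X_0=x)$. Then $\tilde a_v=0$ for $|v|>g$, and Lemma 3.1 gives
$$\sum_v|a_v-\tilde a_v|\le b\quad\text{almost everywhere.}\tag{3.3}$$

Choose finitely many disjoint open *cells* of diameter at most $r$ whose union $O$ satisfies
$$\mu(D^c\setminus O)\le\varepsilon,\qquad\mu(D\cap O)\le\varepsilon .$$
To obtain them, take enough open cubes from a fine grid with $\mu$-null faces, and remove finitely many atoms. Note that $\int_Ob\,d\mu\le2\varepsilon$.

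*Step 2: The good leaders in one cell form a strong CDM.* Fix a cell $O'$. Let $S_i=V_i$ if $i$ is a good leader with $X_i\in O'$, and $S_i=0$ otherwise. Put
$$\tilde\zeta_i=(X_i,S_i)\ \text{ if }S_i\ne0,\qquad\tilde\zeta_i=(0,0)\ \text{ if }S_i=0 .$$
This sequence is stationary and ergodic, and its second coordinate takes finitely many values. Let $\tilde\nu$ be its marginal law, and let $\kappa$ be the product of $\mu+\delta_0$ with counting measure. We claim that
$$P^{(\tilde\zeta_{\le-1},\tilde\zeta_0)}\ll P^{\tilde\zeta_{\le-1}}\otimes\kappa .\tag{3.4}$$

For the part of the law where $S_0=0$ this is clear, because $(0,0)$ is an atom of $\kappa$. Now let $\Gamma$ be a null set for $P^{\tilde\zeta_{\le-1}}\otimes\mu$. If $S_0\ne0$, then $0$ is regular and none of $X_{-1},\dots,X_{-g+1}$ lies in $O'$. In particular, the event
$$F=\{S_{-j}=0\text{ for }1\le j<g\}$$
occurs. With $\Xi$ as in Lemma 3.2, we can write $F=\{\Xi\in F'\}$, and on $F$ we have $\tilde\zeta_{\le-1}=\Phi(\Xi)$ for a measurable map $\Phi$. The set $\{(u,x):u\in F',\ (\Phi(u),x)\in\Gamma\}$ is therefore null for $P^\Xi\otimes\mu$. Lemma 3.2 gives
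$$P\big((\tilde\zeta_{\le-1},X_0)\in\Gamma,\ S_0\ne0\big)=0,$$
which proves (3.4).

By (1.1), the law in (3.4) has a density $h$ with respect to $P^{\tilde\zeta_{\le-1}}\otimes\tilde\nu$. Take $W=\tilde\zeta_{\le0}$ and $h_i(z)=h(\tilde\zeta_{\le i-1},z)$. For $\tilde\nu$-almost all $z$, the sequence $(h_i(z))_i$ is stationary and ergodic with mean $1$. Thus $\hat h(z)=1$ and $\bar h_n(z)\to1$ almost surely. So $(\tilde\zeta_i)_{i\ge1}$ is a strong CDM with reference law $\tilde\nu$.

*Step 3: Comparison with independent clusters.* Lemma 2.1 couples $(\tilde\zeta_i)$ with an i.i.d. sequence $(\tilde\zeta_i')$. Denote the functions provided by that lemma by $\tilde e_n$; they are bounded by $3$. Read a pair $(x,v)$ as a cluster if $v\ne0$ and as the empty sample if $v=0$. Let $\tilde s_n$ and $s_n'$ be the sums of the first $n$ terms of the two sequences, read in this way. Then $s_n'$ is a sum of i.i.d. $(1_{O'}\tilde a)$-clusters.

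On $O'\times M$, the samples $s_n$ and $\tilde s_n$ differ only through indices $i\le n$ that are not good and through indices in $[1,g]\cup(n,n+g]$. Each unmatched term of the coupling contributes at most $g$ points to $|\tilde s_n-s_n'|$. Hence the hypothesis of Lemma 2.3(i) holds for the open set $O'$ with
$$e_n(x)=b(x)+\frac{2g}n+g\sum_{v\ne0}\tilde a_v(x)\tilde e_n(x,v)\quad\text{on }O',$$
and $e_n=0$ elsewhere. These functions are uniformly bounded and converge to $b$ almost everywhere on $O'$. In the same way, the ergodic theorem and Lemma 2.1(ii) give
$$\limsup_n\Delta_n(\mathbb R^d)/n\le\int_{O'}b\,d\mu\quad\text{almost surely.}$$

Apply Lemma 2.3 to each cell. The resulting lower bounds concern only the original training sequence, so no compatibility between the couplings for different cells is required. We obtain
$$\liminf_nEq_n(w\mid x)\ge q_T^{\tilde a}(w\mid x)-Tb(x)\quad\text{for almost all }x\in O\setminus D.\tag{3.5}$$
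Summing over the cells, we also obtain, for every Borel set $A\subset D^c$,
$$\liminf_n\int_Aq_n(w\mid x)\,\mu(dx)\ge\int_{A\cap O}q_T^{\tilde a}(w\mid x)\,\mu(dx)-2\gamma T\varepsilon\quad\text{almost surely.}\tag{3.6}$$

*Step 4: Passage to the limit.* Keep $T$ fixed and let $\varepsilon$ run through the values $2^{-j}$. Since these are summable, almost every $x\notin D$ eventually lies in $O$ and satisfies $b(x)\to0$. By (3.3) and $\theta(x)>0$, it follows that $q_T^{\tilde a}(w\mid x)\to q_T^a(w\mid x)$.

Now let $T\to\infty$ through the integers. By bounded convergence, (3.5) and (3.6) become
$$\liminf_nEq_n(w\mid x)\ge q^a(w\mid x),\qquad\liminf_n\int_Aq_n(w\mid x)\,\mu(dx)\ge\int_Aq^a(w\mid x)\,\mu(dx).$$
As in Theorem 2.1, summation over $w$ turns these lower bounds into limits. This proves (i), and it proves (ii) for indicator functions. Since $0\le q_n\le1$, approximation in $L^1(\mu)$ gives (ii) in general. □

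For $k=1$, the limiting law of the predicted class is
$$q^a(y\mid x)=\frac{E(V_{0,y}\,|V_0|^{-2}\mid X_0=x)}{E(|V_0|^{-1}\mid X_0=x)} .$$
Thus a repeated pattern counts only once in the competition for the nearest neighbor, although every repetition contributes to $p_y(x)$. Condition (3.2) is exactly what is needed for the i.i.d. formula.

**COROLLARY 3.1.** *Let $(X_i)$ be stationary and ergodic with $\sigma(g)\to0$, and let $m\ge2$. Then $R(\delta_{k,n})\to R_k$ holds for all $k$ and all class sequences with $(X_i,Y_i)$ stationary and ergodic if and only if* (3.2) *holds.*

PROOF. Sufficiency is Theorem 3.1(iii). For necessity, let $(Y_i')$ be i.i.d., independent of the patterns, and equal to $1$ or $2$ with probabilities $1/4$ and $3/4$. Put $Y_i=Y'_{\min C_i}$. Then $(X_i,Y_i)$ is a factor of the product of an ergodic sequence and an i.i.d. sequence, and so it is stationary and ergodic. The class is constant on $C_0$ and independent of $(X_0,|V_0|)$.

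Take $k=3$ in Definition 2.1. If the first two clusters are singletons, the three letters are independent, and the error probability is $R_3=21/64$. Otherwise one cluster decides the vote, and the error probability is $2\cdot\frac14\cdot\frac34=24/64$. With $u(x)=P(|V_0|=1\mid X_0=x)/\theta(x)$, Theorem 3.1 gives
$$\lim_nR(\delta_{3,n})=R_3+\frac3{64}\int(1-u^2)\,d\mu .$$
The integral is positive when (3.2) fails. □

### 3.1. *Classification of the next observation.*

In a time series, the pattern to be classified is usually the next term of the sequence, and so it depends on the training data.

**THEOREM 3.2.** *In an EVSM satisfying* (3.2),
$$P\big(\delta_{k,n}(X_{n+1},Z_n)\ne Y_{n+1}\big)\to R_k .$$
*If ties are broken independently at each step, then also*
$$\frac1N\sum_{n=k}^N1_{\{\delta_{k,n}(X_{n+1},Z_n)\ne Y_{n+1}\}}\to R_k\quad\text{almost surely.}$$

PROOF. Put $\psi_n(x,y)=\sum_wq_n(w\mid x)\lambda(w,y)$, and define $\psi$ in the same way from $q^0$. Then $\int\psi\,d\nu=R_k$, and Theorem 3.1 gives
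$$\int f\,(\psi_n-\psi)\,d\nu\to0\quad\text{almost surely, for each }f\in L^1(\nu).\tag{3.7}$$
Given the whole sequence, $X_i$ is misclassified with probability $\psi_{i-1}(\zeta_i)$. By the strong law for the tie-breaking and the ergodic theorem for $\psi(\zeta_i)$, it suffices to show that the variables $d_i=\psi_{i-1}(\zeta_i)-\psi(\zeta_i)$ satisfy $Ed_i\to0$ and have Cesàro means tending to zero almost surely.

Fix $g$ and $J\ge k+g$. Let $u_i^J$ be the probability, under fair allocation, that one of $X_{i-g+1},\dots,X_{i-1}$ is among the $k$ nearest neighbors of $X_i$ within $X_{i-J},\dots,X_{i-1}$. Adding further competitors can only lower this probability. Hence, for $i>J$,
$$|\psi_{i-1}(\zeta_i)-\psi_{i-g}(\zeta_i)|\le u_i^J .$$
The sequence $(u_i^J)_i$ is stationary and ergodic, and $Eu_0^J\to0$ as $J\to\infty$. To see the latter, suppose first that $X_0\in D$. Then $X_0$ occurs infinitely often in the past, and fair allocation gives $u_0^J\to0$. If $X_0\notin D$, the preceding $g-1$ patterns differ from $X_0$ by (3.2), while the past visits every neighborhood of $X_0$ infinitely often. So $u_0^J=0$ for large $J$.

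Apply Lemma 3.2 with $S_i=Y_i$, and then (1.1). The conditional law of $\zeta_i$ given $\zeta_{\le i-g}$ is thereby written as $f_i\nu$ plus a measure of mass $\rho_i$. Here $(f_i,\rho_i)$ is stationary and ergodic, $\|f_i\|_{L^1(\nu)}\le1$ and $E\rho_0\le\sigma(g)$. Given $\varepsilon>0$, separability provides a finite set $\mathcal F\subset L^1(\nu)$ with $E\operatorname{dist}(f_0,\mathcal F)\le\varepsilon$. Then
$$\big|E\big[(\psi_{i-g}-\psi)(\zeta_i)\mid\zeta_{\le i-g}\big]\big|\le\rho_i+\operatorname{dist}(f_i,\mathcal F)+\max_{f\in\mathcal F}\Big|\int f\,(\psi_{i-g}-\psi)\,d\nu\Big| .$$
The last term is bounded and tends to zero almost surely by (3.7). After subtraction of these conditional expectations, the variables $(\psi_{i-g}-\psi)(\zeta_i)$ are bounded martingale differences along each residue class modulo $g$.

It follows that $\limsup_i|Ed_i|$ and, almost surely, $\limsup_N|N^{-1}\sum_{i\le N}d_i|$ are both at most $Eu_0^J+\sigma(g)+\varepsilon$. Let $J\to\infty$ and $\varepsilon\to0$, and then let $g\to\infty$. □

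### 3.2. *The role of the infinite past.*

We do not claim that $\sigma(g)\to0$ is necessary. However, it cannot be weakened to absolute continuity given finitely many past patterns. The following construction is in the spirit of the negative results for ergodic density estimation, such as that of Adams and Nobel (1998).

**EXAMPLE.** Choose $\alpha_1,\alpha_2,\dots$ such that $1,\alpha_1,\alpha_2,\dots$ are rationally independent and
$$\sum_{j\ge1}2^{-j}\operatorname{dist}(N\alpha_j,\mathbb Z)<N^{-4}\tag{3.8}$$
for infinitely many integers $N$. This is possible because each requirement defines a dense $G_\delta$ subset of the infinite torus. With $\varphi_j$ independent and uniform on $[0,1]$, put
$$\chi_i=\sum_{j\ge1}2^{-j}\cos2\pi(\varphi_j+i\alpha_j).$$
This sequence is a factor of an ergodic rotation.

Each vector $(\chi_1,\dots,\chi_r)$ has a Lebesgue density. Indeed, its Jacobian with respect to $(\varphi_1,\dots,\varphi_r)$ is a trigonometric polynomial whose Fourier coefficient at $(1,\dots,1)$ is a nonzero multiple of a Vandermonde determinant with distinct nodes. The Jacobian therefore vanishes only on a null set.

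Let $(\chi_i')$ be i.i.d. with the law $\mu$ of $\chi_0$. Let $(Y_i)$ be i.i.d. in $\{1,2\}$ with $P(Y_i=2)=\varepsilon$, and take the three sequences independent. Set $X_i=\chi_i$ if $Y_i=1$, and $X_i=\chi_i'$ otherwise. Then $(X_i,Y_i)$ is stationary and ergodic, and all finite-dimensional distributions of the patterns have Lebesgue densities. In particular, (3.2) holds. Since $p_2\equiv\varepsilon$, Markov's inequality for the number of votes for class $2$ gives $R_k\le3\varepsilon$.

Now let $n=N^2$, with $N$ as in (3.8). We have $|\chi_{i+N}-\chi_i|\le2\pi N^{-4}$, so each of $\chi_1,\dots,\chi_n$ is within $2\pi N^{-3}$ of one of $\chi_1,\dots,\chi_N$. The set of points within $N^{-3/2}$ of a training pattern of class $1$ thus has Lebesgue measure $O(N^{-1/2})$, and its $\mu$-measure tends to zero uniformly.

On the other hand, for $\mu$-almost all $x$, the number of training patterns of class $2$ within $N^{-3/2}$ of $x$ is binomial with mean of order $N^{1/2}$. Hence all $k$ nearest neighbors have class $2$ with probability tending to $1$ along this subsequence. For every $k$, therefore,
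$$\limsup_nR(\delta_{k,n})\ge1-\varepsilon,\qquad\text{although }R_k\le3\varepsilon .$$
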